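\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Matrix-Multiplication Lower Bounds for Randomized First-Order Algorithms on Stiefel and Grassmann Manifolds}
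\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the worst-case time needed to descend to an $\varepsilon$-stationary
point of an objective with Lipschitz gradient, using values and ambient
gradients. The domain is the Stiefel manifold of $n\times p$ matrices or the
Grassmann manifold represented by reflections. Algorithms are arbitrary
randomized word-RAM programs with polynomial-size advice; no algebraic form is
imposed on their iterations. Let $\varepsilon\ge(np)^{-1/2}$ be polynomially
small in $n$. We prove that an algorithm with running time $t$, whose queries lie
within $\varepsilon^2/n^2$ of the manifold, yields an algorithm for exact
$p\times n$ by $n\times p$ matrix multiplication with running time
$O(n^\zeta\varepsilon^2t)$, for every $\zeta>0$. Consequently, for $p$
proportional to $n$ and $\varepsilon=n^{-a}$ with $0<a<1$, the optimal
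running-time exponent of such algorithms is exactly $2a+\mu$, where $\mu$ is the
exponent of matrix multiplication in the same model. Riemannian gradient descent
attains it. For algorithms with unrestricted queries that accept any starting
point, the same time bound suffices for approximate multiplication by a
preprocessed matrix. No complexity hypothesis is used.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the running time of the problem
\begin{equation}\label{eq:P}
 \min_{X\in\M}f(X),\tag{P}
\end{equation}
where $f$ is smooth and possibly nonconvex, and $\M$ is a Stiefel or Grassmann
manifold. Eigenvalue computation, subspace estimation, Procrustes analysis, and
the training of networks with orthogonal weights all have this
form~\cite{AMS2008,EAS1998,Lezcano2019}.

A first-order method for \eqref{eq:P} spends time on the objective and on the
geometry. In a Euclidean matrix space, a gradient step takes time proportional
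to the number of entries. Under orthogonality constraints, the usual retractions,
tangent projections, and coordinate maps involve dense matrix products or
factorizations. When the objective is cheap, these operations dominate.

Tian, Hu, Yao, and Li~\cite{THYL2026} reduce this overhead by running Euclidean
BFGS in almost-global coordinates. Their method needs no vector transport, and
its limited-memory version takes about half the time of two Riemannian baselines
in their tests. It still evaluates a coordinate map at every step. This raises
the question of how much of the geometric cost can be removed. Could better
coordinates, rarer restarts, or reuse of earlier work make \eqref{eq:P}
asymptotically as cheap as a Euclidean problem of the same size? For methods that
evaluate $f$ on the manifold, with $p$ proportional to $n$, we show in the model
of Section~\ref{sec:prelim} that this is possible if and only if matrices can be
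multiplied in nearly quadratic time.

\subsection{Literature Review}\label{ssec:review}
Much work has gone into cheaper geometric operations. Examples include Cayley
retractions~\cite{WenYin2013}, static and dynamic
trivializations~\cite{Lezcano2019}, and updates by Givens
rotations~\cite{ShalitChechik2014}. The random submanifold method of Han,
Poirion, and Takeda has cheap iterations but needs more of them; for $p$
proportional to $n$, its total complexity matches the classical
$O(np^2\varepsilon^{-2})$ bound~\cite[Remark 5.8]{HPT2025}. Infeasible methods
replace retractions by matrix products and query $f$ away from the
manifold~\cite{AblinPeyre2022,AVGA2024,GaoLiuYuan2019}. These results are upper
bounds.

Oracle complexity accounts for the number of steps. Riemannian gradient descent
needs $O(\varepsilon^{-2})$ gradients~\cite{BAC2019}, and Carmon, Duchi, Hinder,
and Sidford~\cite{CDHS2020} show that this order is optimal for randomized
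algorithms in high-dimensional Euclidean space. Their proof uses a chain of
hidden random directions, following Woodworth and
Srebro~\cite{WoodworthSrebro2016}. We use the same principle. Oracle bounds,
however, treat all computation between queries as free.

Algebraic complexity accounts for individual operations. Computing an orthogonal
basis is as hard as matrix multiplication in the algebraic
model~\cite{BKL1991}, and QR factorization can be performed stably with the same
exponent~\cite{DDH2007}. Such a bound cannot simply be multiplied by a query
bound. An optimization algorithm chooses its own queries. It may round them,
keep them in a structured family, or share work between iterations, and it is
never asked to orthogonalize a specified matrix.

The construction closest to ours is that of Xia and Yuan~\cite{XiaYuan2026}.
They place gates along a hidden chain, so that the next direction becomes visible
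only after an estimation task has been solved. They use this to bound the number
of zeroth-order queries. Our gates impose a computational task, and the resulting
bound concerns time. We also use randomized verification of matrix
products~\cite{Achlioptas2003,Freivalds1979} and the storage of random seeds as
advice~\cite{Adleman1978}. We are not aware of a published lower bound for
\eqref{eq:P} that charges a matrix product to each step of an arbitrary algorithm.

\subsection{Contribution}\label{ssec:contrib}
We work on a randomized word RAM with polynomial-size advice. The objective has
$1$-Lipschitz gradient and initial gap at most $1$, and the output may not exceed
the initial objective value by more than $\varepsilon$. The tolerance satisfies
$(np)^{-1/2}\le\varepsilon\le n^{-a}$ for a fixed $a>0$. There are two main
results.
\begin{itemize}[leftmargin=1.5em,itemsep=2pt]
\item Suppose an algorithm runs in time $t$ and its queries are feasible to
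precision $\varepsilon^2/n^2$. Then exact $p\times n$ by $n\times p$ products can
be computed in time $O(n^\zeta\varepsilon^2t)$ for every $\zeta>0$
(Theorem~\ref{thm:exact}). For $p$ proportional to $n$ this determines the
optimal running-time exponent of \eqref{eq:P} in terms of that of matrix
multiplication (Theorem~\ref{thm:exponent}). No chart, restart rule, retraction,
or quasi-Newton update improves on the exponent of Riemannian gradient descent.
\item If the queries are unrestricted and the algorithm accepts any starting
point, the same time suffices to multiply a new matrix by a preprocessed one with
polynomially small error (Theorem~\ref{thm:approx}). This covers landing and
penalty methods, and every other algorithm in the model. We do not prove a
matching upper bound in this case.
\end{itemize}

The proof has three steps. We construct objectives that are evaluated in linear
time and force an algorithm to pass near almost $\varepsilon^{-2}$ prescribed
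targets. We then find one passage that is cheap for every choice of its target.
Finally, the orthogonality of the query ending that passage gives the product of
two matrices close to the prescribed ones, and a recursion removes the
discrepancy.

Section~\ref{sec:prelim} fixes the manifolds and the model.
Section~\ref{sec:analysis} gives the upper bound, the hard objectives, and the
lower bounds. Section~\ref{sec:conc} states what remains open. Two elementary
calculations are deferred to the appendices.

\section{Preliminaries}\label{sec:prelim}
We write $\norm\cdot$ for the Euclidean or Frobenius norm, $\norm\cdot_2$ for the
operator norm, and $\sym(A)=(A+A^\top)/2$. The letter $C$ denotes absolute
constants. Throughout, $n$ is sufficiently large in terms of the fixed exponents.

\subsection{The manifolds}
We treat the following two cases together. Each has an ambient space $\E$, a
base point $E$, and a number $N$ of matrix entries.
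\begin{itemize}[leftmargin=1.5em,itemsep=2pt]
\item \emph{Stiefel.} Here $5\le p\le n$, $\E=\R^{n\times p}$, and
$\M=\{X:X^\top X=I_p\}$. The matrix $E$ consists of the first $p$ columns of
$I_n$, and $N=np$. The case $p=n$ is the orthogonal group.
\item \emph{Grassmann.} Here $5\le p\le n/2$, $\E$ is the space of symmetric
$n\times n$ matrices, and $\M=\{X\in\E:X^\top X=I_n,\ \tr X=2p-n\}$. A subspace
with orthogonal projector $P$ is represented by the reflection
$2P-I$~\cite{LaiLimYe2020}. We set $E=\diag(I_p,-I_{n-p})$ and $N=n^2$.
\end{itemize}
In both cases the Riemannian gradient for the induced metric is
\begin{equation}\label{eq:grad}
 \grad f(X)=\nabla f(X)-X\sym\bigl(X^\top\nabla f(X)\bigr).
\end{equation}
We use this formula off $\M$ as well. The tangent space at $E$ is
$\T=\{K\in\E:\sym(E^\top K)=0\}$, with orthogonal projection
\[
 \Pi S=S-E\sym(E^\top S).
\]
Applying $\Pi$ takes $O(N)$ operations. A point $X\in\E$ is
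\emph{$\delta$-feasible} if $\dist(X,\M)\le\delta$. For $\delta\le1$ this implies
$\norm{X^\top X-I}\le3\delta$.

\subsection{The computational model}
An algorithm is a randomized program for a random-access machine with
$O(\log n)$-bit words. It may consult a read-only table of polynomial size, called
advice, which depends on $n,p,\varepsilon$ but not on the instance. Matrices are
given in fixed point with $b$ fractional bits, where
$10\log_2n\le b=O(\log n)$. A query $X\in\E$ returns $f(X)$ and $\nabla f(X)$
rounded to this precision. Issuing a query counts as $N$ steps, and nothing else
is charged for evaluating $f$.

\begin{assumption}\label{ass:main}
The tolerances and the instance $(f,X_0)$ satisfy the following conditions.
\begin{enumerate}[label=(\arabic*)]
\item For a fixed $a>0$, we have $(np)^{-1/2}\le\varepsilon\le n^{-a}$ and
$\delta=\varepsilon^2/n^2$.
\item The starting point $X_0$ is $\delta$-feasible. The objective $f\in C^2(\E)$
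satisfies $\norm{\nabla^2f}_2\le1$ on $\E$ and $f(X_0)-\inf_\E f\le1$.
\end{enumerate}
\end{assumption}

\begin{definition}[Solvers]\label{def:solver}
An \emph{$\varepsilon$-solution} is an $\varepsilon$-feasible point $X$ with
\[
 \norm{\grad f(X)}\le\varepsilon,\qquad f(X)\le f(X_0)+\varepsilon.
\]
A \emph{solver with running time $t$} is an algorithm that always stops within
$t$ steps and, on every instance satisfying Assumption~\ref{ass:main}, returns an
$\varepsilon$-solution with probability at least $2/3$. It is a \emph{feasible
solver} if, with probability at least $2/3$, it both returns an
$\varepsilon$-solution and makes only $\delta$-feasible queries.
\end{definition}

\begin{remark}
Feasible solvers model the usual setting of \eqref{eq:P}, in which $f$ is
available only on $\M$, up to rounding. Methods based on retractions or
coordinates make queries of this kind. The oracle supplies an ambient gradient,
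as in the implementation of~\cite{THYL2026}; any tangent projection is charged to
the algorithm. The condition on $f(X)$ holds for every descent method. Our lower
bounds use it to exclude distant stationary points with larger objective values.
\end{remark}

\subsection{Matrix products}
Let $\mu$ be the infimum of the numbers $c$ for which an algorithm multiplies two
$n\times n$ zero-one matrices over the integers in time $O(n^c)$, with success
probability at least $2/3$. Splitting entries into bits shows that the exponent
is the same for $O(\log n)$-bit entries.

Let $\nu$ be the corresponding exponent for approximate multiplication by a
preprocessed matrix. In this task the advice may depend on an $n\times n$ matrix
$A$ with $\norm A_2\le1$. The input is an $n\times n$ matrix $B$ with
$\norm B\le1$, and the output must be within $1/100$ of $A^\top B$ in Frobenius
norm. Then
\[
 2\le\nu\le\mu\le\omega,
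\]
where $\omega$ is the algebraic exponent. It is known that
$\omega<2.372$~\cite{ADVXXZ2025}, and a recent preprint gives
$\omega\le9/4$~\cite{OpenAI2026}. Our arguments do not depend on these values.

Approximate products can be checked faster than they are known to be computable.
\begin{lemma}[Product test~\cite{Achlioptas2003,Freivalds1979}]\label{lem:test}
Given $U,V\in\R^{n\times m}$ and $Y\in\R^{m\times m}$, where $m\le p$, one can
estimate $\norm{Y-U^\top V}$ within a factor $2$ in time $O(N\log n)$, with
failure probability at most $n^{-10}$.
\end{lemma}
\begin{proof}
Let $\Xi$ be an $m\times h$ matrix of independent random signs. For a fixed row
vector $y$, the number $\norm{y\Xi}^2/h$ lies between $\norm y^2/2$ and
$3\norm y^2/2$ except with probability $2e^{-h/24}$~\cite{Achlioptas2003}. Take
$h=O(\log n)$, apply this to every row of $Y-U^\top V$, and compute
$Y\Xi-U^\top(V\Xi)$.
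\end{proof}

\section{Algorithm and complexity analysis}\label{sec:analysis}
We begin with the standard upper bound. We then construct a Euclidean chain with
gates, place it on $\M$, and isolate a single stage of a solver's run. The lower
bounds follow by using that stage as a subroutine.

\subsection{A feasible gradient method}
Algorithm~\ref{alg:gd} is Riemannian gradient descent with the polar retraction,
computed by Newton--Schulz iterations. Its analysis is that of~\cite{BAC2019}
with rounding included; see Appendix~\ref{app:gd}.

\begin{algorithm}[htbp]
\caption{Feasible gradient descent}\label{alg:gd}
\begin{algorithmic}[1]
\Require A starting point $X=X_0$ and a tolerance $\varepsilon$
\Loop
\State Query $X$ and compute $\xi$ from \eqref{eq:grad}
\State If $\norm\xi\le\varepsilon/2$, \Return $X$
\State $X\gets X-\xi/8$; in the Grassmann case, $X\gets\sym(X)$
\State Repeat $\lceil\log_2(10\log_2n)\rceil$ times: $X\gets X(3I-X^\top X)/2$, rounded to $b$ bits
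\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:upper}
Under Assumption~\ref{ass:main}, Algorithm~\ref{alg:gd} makes only
$\delta$-feasible queries and returns an $\varepsilon$-solution after at most
$64\varepsilon^{-2}$ updates. For every $\zeta>0$ it can be implemented as a
feasible solver with running time $O(\varepsilon^{-2}n^{\mu+\zeta})$.
\end{proposition}

\subsection{A chain with gates}\label{ssec:chain}
Let $\sigma(r)=10r^3-15r^4+6r^5$ on $[0,1]$, extended by $0$ on the left and by
$1$ on the right. Define
\[
 \varphi(r)=\int_0^r\sigma,\qquad \chi(r)=1-\sigma(r-1),\qquad
 \psi(r)=\varphi(r-1)-\varphi(r-4).
\]
Thus $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. Also $\psi=0$ on
$(-\infty,1]$, $0\le\psi\le3$, $0\le\psi'\le1$, and $\psi'=1$ on $[2,4]$. For
$\norm v\le1$ we use the truncated inner product
\[
 [y,v]=\langle y,v\rangle\,\chi(\norm y^2/1024).
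\]

The variables are $u=(u_1,\ldots,u_T)\in(\R^\ell)^T$ and a vector $z$ in a
Euclidean space $\Z$. The data are unit vectors $v_1,\ldots,v_T\in\R^\ell$,
called \emph{keys}, \emph{targets} $Z_1,\ldots,Z_T\in\Z$ with $\norm{Z_j}\le1$,
and a radius $0<\gamma\le1$. Put $\eta=\gamma^2/1024$ and $x_0=4$. For
$1\le j\le T$, set
\begin{gather*}
 x_j=[u_j,v_j],\qquad g_j=\chi\bigl(\norm{z-Z_j}^2/\gamma^2\bigr),\\
 q_j=\sigma(x_{j-1}-3)\Bigl(1-\sigma\Bigl(\sum_{l=j}^T\sigma(x_l-2)\Bigr)\Bigr),
\end{gather*}
and define
\begin{equation}\label{eq:F}
\begin{aligned}
 F(u,z)={}&\frac12\norm z^2
 +\sum_{j=1}^T\Bigl(2^{14}\varphi\bigl(\norm{u_j}^2/64-1\bigr)-512\,\psi(x_j)\Bigr)\\
 &-\sum_{j=1}^Tq_j\bigl([z,Z_j]+\eta g_jx_j\bigr).
\end{aligned}
\end{equation}
The weight $q_j$ selects the block following the last one that is aligned with
its key. The term $[z,Z_j]$ then draws $z$ toward the $j$th target. Only near
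that target does the term $\eta g_jx_j$ disclose the next key.

\begin{lemma}[Properties of the chain]\label{lem:chain}
The function $F$ is $C^2$ and has the following properties.
\begin{enumerate}[label=(\roman*)]
\item At each point at most one $q_j$ is nonzero. The others vanish there
together with their first and second derivatives.
\item $F(0,0)=0$ and $F(u,z)\ge(\norm u^2+\norm z^2)/2-2^{15}T$.
\item $\norm{\nabla^2F}_2\le C$ everywhere.
\item If $\norm{\nabla F(u,z)}<\eta/2$, then $x_T>4$.
\end{enumerate}
Parts (ii) and (iii) persist if each $g_j$ is replaced by a $[0,1]$-valued $C^2$
function, possibly of further variables, whose first and second derivatives are
$O(\gamma^{-1})$ and $O(\gamma^{-2})$.
\end{lemma}
The proof is in Appendix~\ref{app:chain}. The constants do not depend on $T$ or
on any relation among the targets. By part~(i), evaluating $F$ and its gradient
requires reading at most one target.

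\subsection{Hard objectives on the manifold}\label{ssec:hard}
Fix $0<\theta\le a/20$. Choose powers of two $\rho$ and $s$, and define $\kappa$,
$\gamma$, and $T$, so that
\begin{equation}\label{eq:params}
\begin{gathered}
 n^{-\theta}/2<\rho\le n^{-\theta},\qquad \kappa=\rho^2,\qquad \gamma=\rho^3,\\
 \varepsilon/\gamma^3\le s<2\varepsilon/\gamma^3,\qquad T=\lfloor\gamma^3/s^2\rfloor.
\end{gathered}
\end{equation}
Since $\varepsilon=O(\rho^{20})$, we have
\begin{equation}\label{eq:sizes}
 s\le\gamma^3,\qquad \varepsilon\le\gamma^3s,\qquad s^2T\le\gamma^3,\qquad
 \rho^{27}\varepsilon^{-2}/5\le T\le\rho^{27}\varepsilon^{-2}.
\end{equation}
Let $\ell=O(\log n)$ be a power of four with $e^{-\ell/4096}\le n^{-9}$. The keys
will belong to $\{\pm\ell^{-1/2}\}^\ell$.

\paragraph{Blocks.}
Put $m=\lfloor p/5\rfloor$ and $k=\lfloor n/5\rfloor$. Split the first $3m$
indices into sets $I_1,I_2,I_3$ of size $m$, and the last $2k$ indices of
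$\{1,\ldots,n\}$ into sets $I_4,I_5$ of size $k$. These five sets are disjoint.
For a matrix $S$, let $S_{(1)}$ and $S_{(2)}$ be its column blocks indexed by
$I_1$ and $I_2$, and let $S_{(12)}$ be its $I_1\times I_2$ block.

For $A,B\in\R^{k\times m}$, let $\Omega(A,B)$ be the skew-symmetric $n\times n$
matrix whose $I_4\times I_1$ block is $A$, whose $I_4\times I_2$ block is $B$,
and which vanishes outside these blocks and their transposed positions. Let
$\widehat A\in\R^{n\times m}$ contain $A$ in the rows $I_4$ and zeros elsewhere.
Then $\Omega(A,B)E\in\T$, and its first two column blocks are $\widehat A$ and
$\widehat B$. In the Grassmann case this uses the fact that $\Omega(A,B)$
anticommutes with $E$. The same fact gives $e^{\Omega(A,B)}E\in\M$ in that case.

\paragraph{Two families.}
Each gate is assigned an \emph{input}, which determines a target $Z$ and a matrix
$W\in\R^{m\times m}$. Entries of inputs are multiples of $2^{-b-1}$.
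\begin{itemize}[leftmargin=1.5em,itemsep=2pt]
\item In the \emph{exact family}, $X_0=E$. An input is a pair $(A,B)$ of
$k\times m$ matrices with $\norm A,\norm B\le1/2$. We set $Z=\Omega(A,B)E$ and
$W=0$.
\item In the \emph{approximate family}, a fixed-point matrix $A\in\R^{k\times m}$
with $\norm A_2\le1$ is given, and $X_0$ is $e^{\kappa\Omega(A,0)}E$ rounded to
$b$ bits. An input is a $k\times m$ matrix $B$ with $\norm B\le1/2$. We set
$Z=\Omega(0,B)E$ and $W=\kappa A^\top B$.
\end{itemize}
In both families $\norm Z\le1$ and $X_0$ is $\delta$-feasible. Write $D=X_0-E$.
In the approximate family, $D$ vanishes outside the rows $I_1\cup I_4$, and
\begin{equation}\label{eq:D}
 \norm D_2\le2\kappa,\qquad \norm{D_{(1)}-\kappa\widehat A}_2\le\kappa^2,
 \qquad D_{(2)}=0.
\end{equation}

\paragraph{Coordinates.}
By \eqref{eq:sizes} and $\varepsilon^{-2}\le np$, we have $T\ell\le km$. Select
$T\ell$ positions in $I_5\times I_3$. For $K\in\T$, define $LK=(u,z)$ as follows.
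The vector $u$ lists the entries of $K$ at the selected positions. The matrix $z$
is $K$ with those entries set to zero, along with the entries at the transposed
positions when these exist. Let $\Z\subset\T$ be the space of such matrices $z$;
it contains all targets. Then $L:\T\to\R^{T\ell}\times\Z$ is a bijection with
singular values in $[1/\sqrt2,1]$. For $X\in\E$, put
\begin{equation}\label{eq:coords}
 S=X-X_0,\qquad (u,z)=\frac1sL\Pi S,\qquad w=-\frac2s\sym(E^\top S)_{(12)}.
\end{equation}

\paragraph{The objective.}
Given $T$ inputs, with associated matrices $Z_j$ and $W_j$, let
\[
 G_j=g_j\,\chi\bigl(\norm{w-W_j}^2/\gamma^2\bigr)\,\chi\bigl(\norm S^2/\gamma^2\bigr).
\]
Let $\widetilde F$ be \eqref{eq:F} with $G_j$ in place of $g_j$, and define
\begin{equation}\label{eq:f}
 f(X)=\lambda s^2\widetilde F
      +\lambda\gamma^2\Bigl(1-\chi\bigl(\norm S^2/\gamma^2\bigr)\Bigr).
\end{equation}
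By Lemma~\ref{lem:chain}, $\widetilde F$ has Hessian $O(1)$ as a function of
$S/s$. We fix an absolute constant $\lambda$, a power of two, such that
$\norm{\nabla^2f}_2\le1$. Since $f(X_0)=0$ and $f\ge-C\gamma^3$, the instance
satisfies Assumption~\ref{ass:main}.

Given the keys and the stored matrices $Z_j,W_j$, both $f(X)$ and $\nabla f(X)$
can be computed exactly in $O(N)$ steps. Indeed, suffix sums give all the weights
$q_j$, and only one pair $(Z_j,W_j)$ is then needed. The formulas are piecewise
polynomial of bounded degree with dyadic coefficients, so all numbers have
$O(\log n)$ bits.

We say that \emph{gate $j$ is open} at $X$ if $q_jG_j>0$. This implies
\begin{equation}\label{eq:open}
 x_{j-1}>3,\qquad
 \max\{\norm{z-Z_j},\ \norm{w-W_j},\ \norm S\}<\sqrt2\,\gamma.
\end{equation}

The chain coordinates $u$ may be much larger than $z$. The next lemma shows that
they do not disturb the blocks carrying the product. Let $I=I_1\cup I_2\cup I_4$,
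and let $|S|_I$ be the Euclidean norm of the entries of $S$ whose row or column
index lies in $I$.

\begin{lemma}[Nearly feasible points]\label{lem:local}
Let $X$ be $\varepsilon$-feasible with $\norm S\le2\gamma$. Then
$\norm S\le2\norm{\Pi S}+6\varepsilon$. If also $\norm{z-Z_j}\le2\gamma$, then
\begin{equation}\label{eq:local}
 |S-sZ_j|_I\le Cs(\gamma+\norm D_2),\qquad \norm{w-W_j}<\gamma.
\end{equation}
\end{lemma}
\begin{proof}
Put $R=X^\top X-X_0^\top X_0$, so that $\norm R\le6\varepsilon$. Expanding gives
\begin{equation}\label{eq:identity}
 2\sym(E^\top S)=R-2\sym(D^\top S)-S^\top S.
\end{equation}
Hence $\norm{S-\Pi S}\le3\varepsilon+(2\kappa+\gamma)\norm S$, which proves the
first claim.

Left multiplication by $E$ preserves $|\cdot|_I$. Since the nonzero rows of $D$
lie in $I$, we have $\norm{D^\top S}\le\norm D_2|S|_I$. Also
$|S^\top S|_I\le2\norm S\,|S|_I$. Thus \eqref{eq:identity} gives
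\begin{equation}\label{eq:normal}
 |S-\Pi S|_I\le3\varepsilon+(\norm D_2+2\gamma)|S|_I.
\end{equation}
The selected positions have no index in $I$, so $|\Pi S-sz|_I=0$. It follows that
$|\Pi S-sZ_j|_I\le2\gamma s$. With \eqref{eq:normal} and \eqref{eq:sizes}, this
yields $|S|_I\le3s$ and then the first bound in \eqref{eq:local}.

The $I_1\times I_2$ block of \eqref{eq:identity} reads
\begin{equation}\label{eq:w}
 sw=D_{(1)}^\top S_{(2)}+S_{(1)}^\top S_{(2)}-R_{(12)}.
\end{equation}
The last two terms have total norm at most $9s^2+6\varepsilon\le15\gamma^3s$.
This settles the exact family, where $D=0$ and $W_j=0$. In the approximate
family, let $B_j$ be the $j$th input. We have shown that
$\norm{S_{(2)}-s\widehat B_j}\le C\kappa s$. By \eqref{eq:D},
$\norm{D_{(1)}^\top S_{(2)}-sW_j}\le C\kappa^2s$. Since $\kappa^2=\rho\gamma$,
the second bound follows.
\end{proof}

\begin{lemma}[Location of solutions]\label{lem:solutions}
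In either family, every $\varepsilon$-solution of \eqref{eq:f} satisfies $x_T>4$.
\end{lemma}
\begin{proof}
Let $X$ be an $\varepsilon$-solution. From $f(X)\le\varepsilon$ and
Lemma~\ref{lem:chain}(ii),
\[
 \frac14\norm{\Pi S}^2+\gamma^2\Bigl(1-\chi\bigl(\norm S^2/\gamma^2\bigr)\Bigr)
 \le2^{15}s^2T+\varepsilon/\lambda\le C\gamma^3.
\]
The cutoff is therefore positive, and $\norm S\le2\gamma$.
Lemma~\ref{lem:local} improves this to $\norm S\le C\gamma^{3/2}<\gamma$.

For each $j$ there are two possibilities. If $\norm{z-Z_j}>2\gamma$, then
$G_j=g_j=0$ near $X$. Otherwise $\norm{w-W_j}<\gamma$ by Lemma~\ref{lem:local},
and again $G_j=g_j$ near $X$. Thus $f=\lambda s^2F(u,z)$ near $X$.

It follows that $\Gamma=\nabla f(X)$ lies in $\T$ and satisfies
$\norm\Gamma\ge\lambda s\norm{\nabla F}/\sqrt2$. Because $\sym(E^\top\Gamma)=0$
and $\norm{X-E}_2\le3\kappa$, formula \eqref{eq:grad} gives
$\norm{\grad f(X)}\ge\norm\Gamma/2$. Consequently,
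\[
 \norm{\nabla F}\le\frac{3\varepsilon}{\lambda s}\le\frac{3\gamma^3}{\lambda}<\frac\eta2,
\]
and Lemma~\ref{lem:chain}(iv) applies.
\end{proof}

\subsection{Isolating one stage}\label{ssec:stage}
Fix a solver with running time $t\le n^6$ and one of the two families. Draw the
keys independently and uniformly from $\{\pm\ell^{-1/2}\}^\ell$. Regard the output
as a final query, and let $\tau_j$ be the index of the first query at which gate
$j$ is open, with $\tau_j=\infty$ if there is none.

\begin{lemma}[All gates are opened]\label{lem:order}
For any fixed inputs, with probability at least $3/5$ the following statements
hold together.
\begin{enumerate}[label=(\roman*)]
\item For every $j$, all queries of index at most $\tau_j$ have $x_j<1$.
\item $\tau_1<\cdots<\tau_T$, and query $\tau_T$ precedes the output.
\item If the solver is feasible, all queries before the output are
$\delta$-feasible.
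\end{enumerate}
\end{lemma}
\begin{proof}
Let $f^{(j)}$ be obtained from $f$ by replacing $x_j$ by $0$ everywhere. It does
not depend on $v_j$. Near a point with $x_j<1$,
\[
 f-f^{(j)}=-\lambda s^2\eta\,q_jG_jx_j.
\]
If gate $j$ is not open at that point, the nonnegative function $q_jG_j$ vanishes
there together with its gradient. The oracles for $f$ and $f^{(j)}$ then give the
same answer.

Run the solver on $f^{(j)}$ with the same coins. Its queries are independent of
$v_j$. The inequality $x_j\ge1$ requires $\norm{u_j}^2\le2048$ and
$\langle u_j,v_j\rangle\ge1$. By Hoeffding's inequality, this has probability at
most $e^{-\ell/4096}$ for each query. If it happens for none of them, induction
shows that the runs on $f$ and $f^{(j)}$ issue the same queries through index
$\tau_j$. Hence (i) fails with probability at most $T(t+1)n^{-9}\le1/15$.

With probability at least $2/3-1/15=3/5$, statement (i) holds and the solver
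succeeds; for a feasible solver, success includes (iii). The output then has
$x_T>4$ by Lemma~\ref{lem:solutions}, so (i) places it after query $\tau_T$. For
$j\ge2$, if $\tau_j$ is finite, that query has $x_{j-1}>3$ by \eqref{eq:open}.
Thus (i) gives $\tau_{j-1}<\tau_j$, and (ii) follows.
\end{proof}

Let $f_j$ denote the objective formed from the first $j$ inputs, with all later
inputs set to zero. A \emph{saved state} consists of the solver's memory, any
query awaiting an answer, its future coins, and the keys. It has polynomial size.

\begin{lemma}[A stage that is cheap for every input]\label{lem:stage}
There are an index $j$, fixed inputs for gates $1,\ldots,j-1$, and a list of
$n^3$ saved states with the following property. For every input to gate $j$, at
least one third of the states are good. Here a state is good if the solver,
resumed from it with the oracle for $f_j$, issues within $10t/T$ steps a new
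query at which gate $j$ is open, and, for a feasible solver, the first such query
is $\delta$-feasible.
\end{lemma}
\begin{proof}
Define a run in stages. Stage $1$ starts from the initial state. Stage $j$ uses
the oracle for $f_j$ and ends when a new query opens gate $j$. Stage $j+1$ begins
by answering that query. If the solver stops, the remaining stages are empty. Let
$t_j$ be the number of steps in stage $j$. Then $\sum_jt_j\le t$, and the first
$j$ stages depend only on the coins, the keys, and the first $j$ inputs.

On the event of Lemma~\ref{lem:order}, this run agrees with the ordinary run on
$f=f_T$. Indeed, a query of index less than $\tau_j$ has $x_i<1$ for all $i\ge j$.
The weights $q_i$ with $i>j$ vanish near it, and so $f_j=f$ there. Hence, for any
inputs, all stages are completed with probability at least $3/5$, with
$\delta$-feasible queries if the solver is feasible.

There are finitely many inputs. Choose them successively, taking the $j$th to
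maximize $\mathbb E\,t_j$ given the earlier ones. The expectation is over coins
and keys, so these choices are deterministic. The $T$ maxima sum to at most $t$.
For some $j$, therefore, $\mathbb E\,t_j\le t/T$ for \emph{every} input to gate
$j$. By Markov's inequality, for each such input, the random state at the start
of stage $j$ is good with probability at least $3/5-1/10=1/2$. A run that never
reaches stage $j$ contributes a state that is not good.

Sample $n^3$ such states independently; their distribution does not depend on the
$j$th input. For a fixed input, fewer than one third are good with probability at
most $e^{-n^3/18}$. There are only $2^{O(n^2\log n)}$ inputs, so some sample works
for all of them.
\end{proof}

We store the list as advice, together with the matrices $Z_i,W_i$ for $i<j$ and
the solver's own advice. To resume a state, we read its memory in place and keep
all changes in a balanced search tree. Each query counts as $N$ steps of the
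solver, and in particular $10t/T\ge N$. Simulating $10t/T$ steps therefore takes
time
\begin{equation}\label{eq:cost}
 O\bigl((t/T)\log n\bigr)=O\bigl(n^{27\theta}\varepsilon^2t\log n\bigr),
\end{equation}
provided each query is processed in time $O(N\log n)$.

\subsection{Lower bounds}\label{ssec:lower}
We first treat feasible solvers. The solver controls which point near the target
it queries, so a single stage gives the product of two matrices of its own
choosing. A recursion corrects for this freedom.

\begin{theorem}[Feasible solvers compute exact products]\label{thm:exact}
Under Assumption~\ref{ass:main}, suppose the Stiefel or Grassmann problem has a
feasible solver with running time $t$. Then, for every $\zeta>0$, an algorithm
with polynomial-size advice computes $U^\top V$ exactly, for any zero-one
matrices $U,V\in\R^{n\times p}$, in time $O(n^\zeta\varepsilon^2t)$ and with
probability at least $2/3$. It suffices that the solver work for $X_0=E$.
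\end{theorem}
\begin{proof}
If $t>n^6$, classical multiplication is fast enough. Otherwise take
$\theta=\min\{a/20,\zeta/28\}$ and apply Lemma~\ref{lem:stage} to the exact
family.

\emph{Step 1: a product of nearby matrices.}
Given an input $(A,B)$, resume a randomly chosen saved state for $10t/T$ steps.
The oracle for $f_j$ is available in time $O(N)$ per query, since $Z_j$ is read
off from $(A,B)$ and $W_j=0$. If a new query opens gate $j$, let $X=E+S$ be the
first one, and set
\[
 A'=S_{(1)}/s,\qquad B'=S_{(2)}/s,\qquad Y=w/s.
\]
Suppose the state is good. By \eqref{eq:open} and Lemma~\ref{lem:local}, the
matrices $A'$ and $B'$ are within $C\gamma\le\rho/2$ of $\widehat A$ and
$\widehat B$. In \eqref{eq:w} we now have $D=0$ and $\norm R\le3\delta$, so
$\norm{Y-A'^\top B'}\le3\delta/s^2$.

We check the two distances directly. We accept the triple if, in addition, the
estimate of $\norm{Y-A'^\top B'}$ from Lemma~\ref{lem:test} is at most
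$6\delta/s^2$. With probability at least $1-1/n$, one of $O(\log n)$ independent
attempts is accepted and gives
\begin{equation}\label{eq:nearby}
 \norm{A'-\widehat A}\le\frac\rho2,\qquad \norm{B'-\widehat B}\le\frac\rho2,\qquad
 \norm{Y-A'^\top B'}\le\frac{12\delta}{s^2}.
\end{equation}

\emph{Step 2: recursive correction.}
We define a procedure of depth $d$ that approximates $U^\top V$ for
$U,V\in\R^{n\times m}$ with $\norm U,\norm V\le1/2$ and entries in
$2^{-b-1}\mathbb Z$. At depth $0$ it returns zero, with error at most $e_0=1/4$.

At depth $d\ge1$, split the rows into six groups of $k$ rows, padding with zeros.
Then $U^\top V$ is a sum of six products $A^\top B$ of admissible inputs. Apply
Step~1 to each, and use the identity
\[
 A^\top B=A'^\top B'
 +\rho\Bigl(\frac{\widehat A-A'}{\rho}\Bigr)^{\!\top}\widehat B
 +2\rho\Bigl(\frac{A'}2\Bigr)^{\!\top}\frac{\widehat B-B'}{\rho}.
\]
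Replace the first product by $Y$, and compute the other two at depth $d-1$. By
\eqref{eq:nearby}, their factors have norm at most $1/2$. Their entries lie in
$2^{-b-1}\mathbb Z$, because those of $A'$ and $B'$ lie in $2^{-b}\mathbb Z$.
The error bounds satisfy $e_d\le72\delta/s^2+18\rho e_{d-1}$, and hence
\[
 e_d\le144\,\delta/s^2+(18\rho)^d.
\]
We have $\delta/s^2\le\gamma^6/n^2$. The constant depth $d=\lceil3/\theta\rceil$
thus gives $e_d=o(n^{-2})$, using a constant number of calls to Step~1.

\emph{Step 3: rounding.}
For zero-one matrices of size $n\times m$, divide both by a power of two
$h\in[2n,4n)$, apply Step~2, and multiply by $h^2$. The error is $o(1)$, so
rounding to the nearest integers gives the exact product. Since $p\le9m$, at most
$81$ such products suffice for matrices of size $n\times p$. The total failure
probability is $O(1/n)$. By \eqref{eq:cost}, the total time is
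$O(n^{27\theta}\varepsilon^2t\log^2n)=O(n^\zeta\varepsilon^2t)$.
\end{proof}

For unrestricted solvers, a query need not satisfy any orthogonality identity. In
the approximate family, the gate itself demands an approximation to the product
$W_j$. By Lemma~\ref{lem:local}, this demand is met automatically on the
manifold, which is why it created no new solutions.

\begin{theorem}[All solvers compute approximate products]\label{thm:approx}
Under Assumption~\ref{ass:main}, suppose the Stiefel or Grassmann problem has a
solver with running time $t$, with no restriction on its queries. Let $\zeta>0$
and $\theta=\min\{a/20,\zeta/28\}$. There is an algorithm with the following
property. For every fixed-point matrix $U\in\R^{n\times p}$ with $\norm U_2\le1$,
there is advice of polynomial size with which, given any fixed-point matrix
$V\in\R^{n\times p}$ with $\norm V\le1$, it returns $Y$ such that
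\[
 \norm{Y-U^\top V}\le Cn^{-\theta}
\]
in time $O(n^\zeta\varepsilon^2t)$ and with probability at least $2/3$.
\end{theorem}
\begin{proof}
Again we may assume $t\le n^6$. Split $U$ and $V/2$ into a bounded number of
$k\times m$ blocks, padding with zeros. It suffices to approximate $A^\top B$ for
one block $A$ of $U$ and one block $B$ of $V/2$. Here $\norm A_2\le1$ and
$\norm B\le1/2$. Apply Lemma~\ref{lem:stage} to the approximate family for $A$,
and store its data and $A$ as advice.

Given $B$, resume a random saved state for $10t/T$ steps. We know
$Z_j=\Omega(0,B)E$, but not $W_j=\kappa A^\top B$. At each query, including one
awaiting an answer in the saved state, estimate $\norm{w-W_j}$ by
Lemma~\ref{lem:test} with fresh randomness. Except with probability $O(1/n)$, all
estimates in the computation are correct.

If the estimate is at most $3\gamma$, stop and return $w/\kappa$. Its distance
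from $A^\top B$ is at most $6\gamma/\kappa=6\rho$. If the estimate exceeds
$3\gamma$, then $\norm{w-W_j}>\sqrt2\,\gamma$. Thus $G_j$ vanishes near the query,
and the oracle for $f_j$ can be evaluated in $O(N)$ steps without knowing $W_j$.

The simulation is therefore faithful until it stops. For a good state,
\eqref{eq:open} shows that it stops no later than the query opening gate $j$.
Making $O(\log n)$ attempts and applying \eqref{eq:cost} completes the proof.
\end{proof}

Combining the two reductions with the upper bound gives the exponents.
\begin{theorem}[Optimal running time]\label{thm:exponent}
Consider the Stiefel or Grassmann problem under Assumption~\ref{ass:main}, with
$p\ge cn$ and $\varepsilon=n^{-a}$ for fixed $c>0$ and $0<a<1$.
\begin{enumerate}[label=(\roman*)]
\item The infimum of the numbers $e$ for which a feasible solver has running time
$O(n^e)$ is exactly $2a+\mu$.
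\item For solvers with unrestricted queries, this infimum lies between $2a+\nu$
and $2a+\mu$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:upper} gives both upper bounds. Since $p\ge cn$, a product
of $n\times n$ matrices splits into a bounded number of products $U^\top V$ with
$U,V\in\R^{n\times p}$. A feasible solver with time $O(n^e)$ therefore gives
$\mu\le e-2a+\zeta$ by Theorem~\ref{thm:exact}. An unrestricted one gives
$\nu\le e-2a+\zeta$ by Theorem~\ref{thm:approx}. Let $\zeta\to0$.
\end{proof}

\begin{remark}
Euclidean gradient descent on $\E$ has exponent $2a+2$ for the same objectives.
In the setting of Theorem~\ref{thm:exponent}, feasible solvers reach this
exponent if and only if $\mu=2$. The statement concerns worst-case exponents. It
leaves room for the constant-factor gains and the local superlinear convergence
obtained in~\cite{THYL2026}.
\end{remark}

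\section{Conclusion}\label{sec:conc}
For feasible first-order optimization with $p$ proportional to $n$, and in the
accuracy range considered, the optimal running time is $\varepsilon^{-2}$ times
the cost of one matrix product, up to arbitrarily small powers of $n$. The hard
objectives are evaluated in linear time, so any additional cost comes from the
constraint. Branching, rounding, randomization, and sharing work across iterations
are all allowed by the lower bound.

The bounds are relative to the cost of matrix multiplication; they do not show
that $\mu>2$. For unrestricted queries we have not determined the exponent,
because we do not know whether $\nu=\mu$. That result also uses a dense starting
point. Objectives with Lipschitz Hessian, and Grassmann problems whose oracle
takes an $n\times p$ basis, are not covered by our lower bounds.

\appendix
\section{Proof of the chain properties}\label{app:chain}
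\begin{proof}[Proof of Lemma~\ref{lem:chain}]
The function $\sigma$ is $C^2$, with $0\le\sigma'\le2$, bounded $\sigma''$, and
$(\sigma')^2\le C\sigma$. Its first two derivatives vanish wherever $\sigma$
equals $0$ or $1$. The truncated inner product vanishes for $\norm y^2\ge2048$
and equals $\langle y,v\rangle$ for $\norm y\le32$. It satisfies
\[
 |[y,v]|\le46,\qquad \norm{\nabla_y[y,v]}\le9,\qquad \norm{\nabla_y^2[y,v]}_2\le C.
\]
Write $H_j=[z,Z_j]+\eta g_jx_j$, so that $|H_j|\le64$.

(i) If $q_j>0$ and $j\ge2$, then $x_{j-1}>3$ and $\sigma(x_{j-1}-2)=1$. Hence
$q_i=0$ for all $i<j$, and at most one weight is nonzero. If a weight is zero,
one of its two factors vanishes together with its first two derivatives. These
statements also hold when $x_1,\ldots,x_T$ are treated as independent variables.

(ii) The value at the origin is immediate. The lower bound follows from
$\varphi(r)\ge r-1/2$, $\psi\le3$, and $|\sum_jq_jH_j|\le64$.

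(iii) The first line of \eqref{eq:F} has a block-diagonal Hessian with uniformly
bounded blocks. By (i), it remains to consider a single product $q_jH_j$ at a
point with $q_j>0$. There the sum $r=\sum_{l\ge j}\sigma(x_l-2)$ is less than $1$.
Its Hessian in $u$ is block diagonal and bounded, and
\[
 \norm{\nabla_ur}^2\le81\sum_{l\ge j}\sigma'(x_l-2)^2\le Cr\le C.
\]
Thus the first two derivatives of $q_j$ are bounded. The same holds for $H_j$,
since $\eta=\gamma^2/1024$. The arguments for (ii) and (iii) use only the stated
bounds on $g_j$ and its derivatives, which proves the last sentence of the lemma.

(iv) Differentiating \eqref{eq:F} gives
\[
 \nabla_{u_j}F=d_ju_j-c_j\nabla_{u_j}x_j,\qquad
 d_j=512\,\sigma\bigl(\norm{u_j}^2/64-1\bigr),
\]
where
\[
 c_j=512\,\psi'(x_j)+\eta q_jg_j+\sum_iH_i\frac{\partial q_i}{\partial x_j}.
\]
The last sum has at most one nonzero term. It is bounded by $64\cdot4=256$ in
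absolute value and vanishes unless $2<x_j<4$. Consequently $0\le c_j\le1024$
everywhere, $c_j\ge256$ if $2\le x_j\le4$, and $c_j\ge\eta q_jg_j$ if $x_j<2$.

Assume $\norm{\nabla F}<\eta/2$. If $\norm{u_j}\ge32$, then
$\norm{\nabla_{u_j}F}\ge512\cdot32-9\cdot1024>1$, which is impossible. So
$\norm{u_j}<32$ for all $j$, and $\nabla_{u_j}F=d_ju_j-c_jv_j$. If $d_j>0$ and
$x_j\le4$, then $\norm{u_j}>8$ and the angle between $u_j$ and $v_j$ is at least
$\pi/3$. Whether or not $d_j=0$, we obtain
\begin{equation}\label{eq:angle}
 x_j\le4\quad\Longrightarrow\quad\norm{\nabla_{u_j}F}\ge c_j/2.
\end{equation}
In particular, none of $x_1,\ldots,x_T$ lies in $[2,4]$.

Suppose $x_T<2$. Let $j\ge1$ be the least index such that $x_l<2$ for all
$l\ge j$. Then $x_{j-1}\ge4$, so $q_j=1$ and
\[
 \nabla_zF=z-\nabla_z[z,Z_j]-\eta x_j\nabla g_j.
\]
Since $|x_j|<32$ and $\norm{\nabla g_j}\le6/\gamma$, the last term has norm at most
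$\gamma/4$. If $\norm z\ge32$, then $\norm{\nabla_zF}\ge22$, which is impossible.
Hence $\nabla_z[z,Z_j]=Z_j$, and $\norm{z-Z_j}\le\gamma/4+\eta/2<\gamma$. It
follows that $g_j=1$ and $c_j\ge\eta$. Now \eqref{eq:angle} contradicts
$\norm{\nabla F}<\eta/2$. Therefore $x_T>4$.
\end{proof}

\section{Finite-precision analysis of gradient descent}\label{app:gd}
\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Suppose the current iterate $X$ is $\delta$-feasible and $f(X)\le f(X_0)$. Let
$P$ be a nearest point of $\M$. Smoothness gives
$\norm{\nabla f(X)}^2\le2(f(X)-\inf f)\le2$, so $\norm{\nabla f(P)}\le2$. The
computed direction differs from $\xi_P=\grad f(P)$ by $O(\delta)$.

Consider first the exact step $Y=P-\xi_P/8$. Since
$Y^\top Y=I+\xi_P^\top\xi_P/64$, its singular values lie in $[1,33/32]$. Its polar
factor $P^+$ satisfies $\norm{P^+-Y}\le\norm{\xi_P}^2/128$ and
$\norm{P^+-P}\le\norm{\xi_P}/4$. Hence
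\[
 f(P^+)\le f(P)-\Bigl(\frac18-\frac1{64}-\frac1{32}\Bigr)\norm{\xi_P}^2
 =f(P)-\frac5{64}\norm{\xi_P}^2.
\]

The computed step $\widetilde Y$ is within $O(\delta)$ of $Y$. Its polar factor
lies in $\M$; in the Grassmann case, this holds because $\widetilde Y$ is
symmetric and $\norm{\widetilde Y-P}_2<1$. The Newton--Schulz map preserves
singular vectors and sends a singular value $1+e$, $|e|\le1/16$, to one within
$2e^2$ of $1$. It is $4$-Lipschitz in Frobenius norm on
$\{Y:\norm Y_2\le1.1\}$. Each rounding contributes at most $n2^{-b}\le n^{-9}$ and
preserves symmetry. Over $O(\log\log n)$ repetitions, errors grow by at most a
polylogarithmic factor. The next iterate is therefore within $n^{-8}\le\delta$ of
the polar factor of $\widetilde Y$, and within
$\delta\,(\log n)^{O(1)}=o(\varepsilon^2)$ of $P^+$.

If the algorithm does not stop, then $\norm{\xi_P}\ge\varepsilon/2-O(\delta)$.
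The objective thus decreases by at least
$5\varepsilon^2/256-o(\varepsilon^2)\ge\varepsilon^2/64$. This continues the
induction and bounds the number of updates by $64\varepsilon^{-2}$. The returned
point is an $\varepsilon$-solution.

Each update uses $O(\log\log n)$ products of matrices with at most $n$ rows and
columns and $O(\log n)$-bit entries. Repeating each product $O(\log n)$ times and
taking entrywise majorities makes all of them correct with probability at least
$2/3$. The time bound follows from the definition of $\mu$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AblinPeyre2022} P. Ablin and G. Peyr\'e, \emph{Fast and accurate optimization on the orthogonal manifold without retraction}, in Proceedings of AISTATS, 2022.
\bibitem{AVGA2024} P. Ablin, S. Vary, B. Gao, and P.-A. Absil, \emph{Infeasible deterministic, stochastic, and variance-reduction algorithms for optimization under orthogonality constraints}, J. Mach. Learn. Res., 25 (2024); arXiv:2303.16510.
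\bibitem{AMS2008} P.-A. Absil, R. Mahony, and R. Sepulchre, \emph{Optimization Algorithms on Matrix Manifolds}, Princeton University Press, 2008.
\bibitem{Achlioptas2003} D. Achlioptas, \emph{Database-friendly random projections: Johnson--Lindenstrauss with binary coins}, J. Comput. System Sci., 66 (2003), pp.~671--687.
\bibitem{Adleman1978} L. Adleman, \emph{Two theorems on random polynomial time}, in Proceedings of FOCS, 1978, pp.~75--83.
\bibitem{ADVXXZ2025} J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou, \emph{More asymmetry yields faster matrix multiplication}, in Proceedings of SODA, 2025.
\bibitem{BAC2019} N. Boumal, P.-A. Absil, and C. Cartis, \emph{Global rates of convergence for nonconvex optimization on manifolds}, IMA J. Numer. Anal., 39 (2019), pp.~1--33.
\bibitem{BKL1991} P. B\"urgisser, M. Karpinski, and T. Lickteig, \emph{Some computational problems of linear algebra as hard as matrix multiplication}, Comput. Complexity, 1 (1991), pp.~131--155.
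\bibitem{CDHS2020} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, \emph{Lower bounds for finding stationary points I}, Math. Program., 184 (2020), pp.~71--120.
\bibitem{DDH2007} J. Demmel, I. Dumitriu, and O. Holtz, \emph{Fast linear algebra is stable}, Numer. Math., 108 (2007), pp.~59--91.
\bibitem{EAS1998} A. Edelman, T. A. Arias, and S. T. Smith, \emph{The geometry of algorithms with orthogonality constraints}, SIAM J. Matrix Anal. Appl., 20 (1998), pp.~303--353.
\bibitem{Freivalds1979} R. Freivalds, \emph{Fast probabilistic algorithms}, in Mathematical Foundations of Computer Science, Springer, 1979, pp.~57--69.
\bibitem{GaoLiuYuan2019} B. Gao, X. Liu, and Y.-X. Yuan, \emph{Parallelizable algorithms for optimization problems with orthogonality constraints}, SIAM J. Sci. Comput., 41 (2019), pp.~A1949--A1983.
\bibitem{HPT2025} A. Han, P.-L. Poirion, and A. Takeda, \emph{Efficient optimization with orthogonality constraint: A randomized Riemannian submanifold method}, in Proceedings of ICML, 2025; arXiv:2505.12378.
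\bibitem{LaiLimYe2020} Z. Lai, L.-H. Lim, and K. Ye, \emph{Simpler Grassmannian optimization}, arXiv:2009.13502, 2020.
\bibitem{Lezcano2019} M. Lezcano-Casado, \emph{Trivializations for gradient-based optimization on manifolds}, in Advances in Neural Information Processing Systems, 2019.
\bibitem{OpenAI2026} OpenAI, \emph{An upper bound of $9/4$ for the matrix multiplication exponent}, preprint, github.com/openai/math, 2026.
\bibitem{ShalitChechik2014} U. Shalit and G. Chechik, \emph{Coordinate-descent for learning orthogonal matrices through Givens rotations}, in Proceedings of ICML, 2014.
\bibitem{THYL2026} Z. Tian, J. Hu, Z. Yao, and B. Li, \emph{A Euclidean quasi-Newton method for matrix-manifold optimization via almost-global coordinates}, arXiv:2611.24101, 2026.
\bibitem{WenYin2013} Z. Wen and W. Yin, \emph{A feasible method for optimization with orthogonality constraints}, Math. Program., 142 (2013), pp.~397--434.
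\bibitem{WoodworthSrebro2016} B. Woodworth and N. Srebro, \emph{Tight complexity bounds for optimizing composite objectives}, in Advances in Neural Information Processing Systems, 2016.
\bibitem{XiaYuan2026} Y. Xia and X.-T. Yuan, \emph{On global joint lower bounds in zeroth-order nonconvex optimization}, arXiv:2610.19652, 2026.
\end{thebibliography}

\end{document}
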